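\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\price}{\Delta}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cf}{\mathbf{a}}
\newcommand{\cost}{\textsf{cost}}
\newcommand{\alg}{\textsf{Alg}}
\newcommand{\Fill}{\textsf{Fill}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Beating Greedy for Submodular Stochastic Probing with Prices}
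\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{Stochastic Probing with Prices (SPP)} when the utility is monotone submodular and the solution must be independent in an arbitrary matroid.
The greedy strategy is a $(1/2,1)$-approximation: its profit is at least half the utility of the optimal strategy, less that strategy's cost.
To our knowledge, no coefficient above $1/2$ was known, even with all prices equal to zero.
We give a $(1/\sqrt3-\eps,1)$-approximation, where $1/\sqrt3>0.577$.
We also give a $(1-e^{-b}-\eps,b)$-approximation for every $b\le 1-1/e$, which works when the elements arrive in random order.
This second trade-off is the best possible in polynomial time, even without a constraint and without uncertainty.
It rests on a random-order contention resolution scheme with optimal marginals whose output is at least as good as an independent sample for every submodular function.
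Both algorithms give new guarantees for submodular objectives in the Price of Information model.
\end{abstract}

\section{Introduction}

Hiring is a gamble: Every offer costs something to prepare, the candidate may say no, and a candidate who says yes cannot be sent back.
The obvious plan is to approach whoever would add the most to the team, and repeat.
If we knew in advance who would accept, we could do better.
But the better algorithms all try out candidates whom they later discard, and this is exactly what an employer may not do.
In this paper we show how to beat the obvious plan anyway, in the \emph{Stochastic Probing with Prices (SPP)} model of Chugg and Maehara~\cite{CM}.

\subsection{Problem Formulation}

Let $(\N,\I)$ be a matroid of rank $r$ on $n$ elements, and let $f:2^\N\to\R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Both are given by oracles.
Each element $e$ has a known price $\price_e\ge0$ and a known probability $p_e$ of being \emph{active}. Activations are independent, and $\act$ denotes the hidden set of active elements.
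We discard loops and elements with $p_e=0$.

A strategy maintains a solution $S$, initially empty. It may \emph{probe} any unprobed $e$ with $S\cup\{e\}\in\I$. Doing so costs $\price_e$, and if $e$ is active it joins $S$ for good.
If the strategy $\alg$ probes the set $P$, its expected profit is
\[\E[\alg]=\E[f(P\cap\act)-\cost(P)],\qquad \cost(P)=\sum_{e\in P}\price_e.\]
In the \emph{offline} setting the strategy chooses the order of its probes.
In the \emph{random-order} setting the elements arrive in a uniformly random order and can be probed only on arrival.
In the language of~\cite{CM}, this is SPP with one inner matroid and no outer constraint.

Put $\pi_e=\price_e/p_e$ and $c(S)=\sum_{e\in S}\pi_e$.
The decision to probe $e$ is independent of whether $e$ is active, so every strategy satisfies
\begin{equation}\label{eq:cost}
\E[\cost(P)]=\E[c(P\cap\act)].
\end{equation}
The profit cannot be approximated multiplicatively, even when every element is active~\cite{FIMN}. As in~\cite{CM}, we therefore look for bi-criteria guarantees.

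\begin{definition}\label{def:approx}
A \emph{benchmark} is a random set $O\in\I$ with $O\subset\act$, computed from $\act$ and an independent random seed.
A strategy $\alg$ is an \emph{$(\alpha,\beta)$-approximation} if $\E[\alg]\ge\alpha\E[f(O)]-\beta\E[c(O)]$ for every benchmark $O$.
\end{definition}

By~\eqref{eq:cost}, taking $O$ to be the solution of an optimal strategy recovers the definition in~\cite{CM}.
Definition~\ref{def:approx} asks for more, since a benchmark sees all of $\act$ before it chooses.

\subsection{Stochastic Probing}

Stochastic probing without prices is due to Gupta and Nagarajan~\cite{GN}.
For monotone submodular objectives under a total of $k$ inner and outer matroids, Adamczyk, Sviridenko and Ward~\cite{ASW} give a $\frac{1-1/e}{k+1}$-approximation.
Chugg and Maehara~\cite{CM} add prices and round a fractional solution with \emph{contention resolution schemes (CRSs)}~\cite{CVZ14,FSZ}.
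With the schemes they use for matroids, their guarantee in our setting is $((1-b)(1-e^{-b}),b)$, and it holds in adversarial order.

If the only constraint is a matroid on the \emph{probed} set, the optimal ratio $1-1/e$ is achievable without prices~\cite{AN}.
A matroid on the \emph{solution} has proved harder.
The greedy algorithm can be run by probing, because each step needs only the first active element of a sorted list.
This gives the ratio $1/2$~\cite{FNW}, and the cost-scaled greedy algorithm of Nikolakaki, Ene and Terzi~\cite{NET} gives a $(1/2,1)$-approximation in the same way.
We know of no larger coefficient for general matroids.
Greedy has been beaten for some related problems, notably weighted bipartite matching~\cite{GKS}.

When every $p_e=1$, the picture is complete for $b\le1$. A $(1-e^{-b}-\eps,b)$-approximation is available~\cite{SVW,Fel}, building on continuous greedy~\cite{CCPV}.
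Bodek and Feldman~\cite[Theorem~1.1]{BF} prove that for every $b\ge0$ and $\eps>0$, no polynomial-time algorithm with a value oracle is a $(1-e^{-b}+\eps,b)$-approximation, even if $\I=2^\N$.

\subsection{Price of Information}

In the \emph{Price of Information (PoI)} model of Singla~\cite{Sin}, the elements are boxes holding independent random values $v_e\ge0$.
A strategy pays $\price_e$ to open box $e$, and at the end selects a set $I\in\I$ of opened boxes.
It receives the \emph{semiadditive} utility $\sum_{e\in I}v_e+h(I)$.
Singla shows that greedy-like (``frugal'') algorithms keep their approximation ratio in this model. When $h$ is monotone submodular, the algorithm available for this reduction is again greedy, with ratio $1/2$.

Chugg and Maehara point out that it is not evident how to take PoI further, to utilities which are submodular in the contents of the boxes. We treat that model in Section~\ref{sec:random}.

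\subsection{Our Results}

Our main result is that greedy can be beaten on every matroid, with no increase in the coefficient of the cost.

\begin{theorem}\label{thm:offline}
For every $\eps>0$ there is a polynomial-time $(1/\sqrt3-\eps,1)$-approximation to offline SPP.
\end{theorem}

In particular, if all prices are zero, the strategy collects a $0.577$ fraction of the expected value of the best independent subset of $\act$.

Our second result settles the trade-off between utility and cost for all $b\le1-1/e$.

\begin{theorem}\label{thm:random}
For all fixed $0<b\le1-1/e$ and $\eps>0$ there is a polynomial-time $(1-e^{-b}-\eps,b)$-approximation to random-order SPP.
\end{theorem}

This matches the lower bound of Bodek and Feldman. In this range, then, nothing is lost to the matroid, the uncertainty, the commitment or the arrival order.
To interpret the range, suppose that the optimal strategy spends a fraction $\omega\ge0.532$ of its utility on probes. Taking $b=\ln(1/\omega)$, we earn a fraction $1-\omega-\omega\ln(1/\omega)-\eps$ of that utility as profit.
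Theorem~\ref{thm:boxes} extends Theorem~\ref{thm:random} to PoI with submodular utilities and arbitrary finite distributions.

The proof of Theorem~\ref{thm:random} uses a new CRS. Let $\P(\I)$ be the matroid polytope, and let $R(\y)$ be a random set containing each $e$ independently with probability $y_e$.

\begin{theorem}\label{thm:crs}
Fix $0<b<1-1/e$. For every $\x\in\P(\I)$ with $\x\le\p$ there is a polynomial-time random-order strategy whose solution $S$ satisfies $\Prob[e\in S]=bx_e$ for all $e$, and
\[\E[g(S)]\ge\E[g(R(b\x))]\qquad\text{for every submodular }g:2^\N\to\R.\]
\end{theorem}

The constant $1-1/e$ cannot be raised, as rank one with $x_e=p_e=1/n$ shows.
Lee and Singla~\cite{LS} attain these marginals, which suffices for linear objectives.
The random-order scheme of Adamczyk and W\l{}odarczyk~\cite{AW} handles non-negative submodular $g$ and guarantees $\frac12\E[g(R(\x))]$.
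In Theorem~\ref{thm:crs} the loss sits inside the function, a property called \emph{submodular dominance}~\cite{QS}. This is the form that prices call for, since $f-c$ takes both signs.

Finally, we improve on the frugal reduction for semiadditive utilities.

\begin{corollary}\label{cor:poi}
Consider semiadditive PoI over a matroid, with $h$ monotone submodular, $h(\emptyset)=0$, finitely supported values, and $\price_e\le\E[v_e]$ for all $e$.
There is a polynomial-time strategy whose expected profit is at least $1/\sqrt3-\eps$ times the optimal expected profit.
\end{corollary}

We do not determine the best coefficient at $b=1$, which now lies between $1/\sqrt3$ and $1-1/e$. Unlike those of~\cite{CM}, our results do not cover outer constraints or adversarial order.

\subsection{Proof Techniques}

Both algorithms keep an independent set in $r$ \emph{slots}, and refill each slot at the rings of a Poisson clock with rate $1/t$.
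These clocks, and the analysis of a set through its $t$-subsample, come from the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS} for the deterministic problem. That process is a relative of swap rounding~\cite{CVZ10}.
A probing strategy cannot remove elements, so we let only the last occupant of each slot be real. The earlier occupants come from simulated probes.
Simulated probes are a familiar device~\cite{BGLMNR,CM}, and Abdi et al.~\cite{ABHM} obtain a single-sample prophet inequality by making the real solution a random thinning of a virtual one.

The difficulty is that an element can be probed only once. Whatever one slot has examined is unavailable to the others, and it may belong to the benchmark.
For Theorem~\ref{thm:offline} we begin with a greedy phase and freeze its coin flips.
If this phase picks many elements of the benchmark, it beats its usual guarantee.
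If it picks few, the benchmark is still available to the clocks. We then charge what is temporarily unavailable to the gain made since the greedy phase.

For Theorem~\ref{thm:crs} we instead bound the rate at which an element becomes real by $p_e/(1-t)$. A single probe can imitate any such rate as long as $\int dt/(1-t)\le1$, and this is the source of the constant $1-1/e$.

\section{Preliminaries}

We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$, and $\ind_S$ for the characteristic vector of $S$.
We write $K\sim\y$ if $K$ is distributed as $R(\y)$.
Running times are in expectation, and we allow real arithmetic and sampling from continuous distributions.

\subsection{Submodular Functions}

For a submodular $g$, let $g_S(e)=g(S+e)-g(S)$, and let $G(\y)=\E[g(R(\y))]$ be the multilinear extension. The extension of $f$ is $F$.
The derivative $\partial_eG(\y)=\E[g_{R(\y)-e}(e)]$ does not depend on $y_e$ and is non-increasing in $\y$.
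Also $0\le\partial_eF\le f(e)$.
If $K\sim t\ind_S$, then
\begin{equation}\label{eq:marginal}
\E[f_K(e)]=\begin{cases}\partial_eF(t\ind_S)&\text{if }e\notin S,\\(1-t)\,\partial_eF(t\ind_S)&\text{if }e\in S.\end{cases}
\end{equation}
Averaging $m$ samples estimates $\partial_eF(\y)$ with expected absolute error at most $f(e)/\sqrt m$.
The resulting losses will be small multiples of $\Theta=\sum_ep_ef(e)$, and the next lemma removes them.

\begin{lemma}\label{lem:additive}
Let $0<\eps<\alpha\le1$ and $\beta\ge0$. Suppose that for every instance and every $\eta>0$ there is a strategy, with running time polynomial in the input and $1/\eta$, whose profit is at least $\alpha\E[f(O)]-\beta\E[c(O)]-\eta\Theta$ for every benchmark $O$.
Then there is a polynomial-time $(\alpha-\eps,\beta)$-approximation in the same arrival setting.
\end{lemma}
\begin{proof}
Delete every $e$ with $(\alpha-\eps)f(e)\le\beta\pi_e$. Let $W\ge0$ be the largest value of $\E[\alpha f(O)-\beta c(O)]$ over benchmarks of the remaining instance.
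For a remaining element $e$, the benchmark $\{e\}\cap\act$ shows that $\eps p_ef(e)\le W$.
So $\Theta\le nW/\eps$ on this instance, and $\eta=\eps^2/n$ gives profit at least $(1-\eps)W$.

Let $O$ be a benchmark of the original instance and $O'$ its undeleted part. Then
\[(1-\eps)W\ge\E[(\alpha-\eps)f(O')-\beta c(O')]\ge\E[(\alpha-\eps)f(O)-\beta c(O)],\]
where the last step uses the subadditivity of $f$.
\end{proof}

\subsection{Matroids and Slots}

A \emph{configuration} is a vector $\cf=(a_1,\dots,a_r)$ over $\N\cup\{\bot\}$ whose entries other than $\bot$ are distinct and form an independent set $S(\cf)$. Slot $j$ is \emph{empty} if $a_j=\bot$.
We say that $e$ \emph{fits} slot $j$ if replacing $a_j$ by $e$ gives a configuration.
Thus $\bot$ fits every slot, and an element of $S(\cf)$ fits only its own.
All weights, prices, derivatives and characteristic vectors attached to $\bot$ are zero.

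\begin{lemma}\label{lem:exchange}
Let $\cf$ be a configuration.
\begin{enumerate}
\item[(a)] For every $I\in\I$ there is an injection $\iota:I\to\{1,\dots,r\}$ such that each $e\in I$ fits slot $\iota(e)$.
\item[(b)] For every $\x\in\P(\I)$ one can compute numbers $x_{je}(\cf)\ge0$, for slots $j$ and $e\in\N\cup\{\bot\}$, which vanish unless $e$ fits $j$ and satisfy $\sum_ex_{je}(\cf)=1$ for every $j$ and $\sum_jx_{je}(\cf)=x_e$ for every $e\in\N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $S(\cf)$ to a basis $B_1$, assigning the new elements to the empty slots, and extend $I$ to a basis $B_2$.
By Brualdi's theorem~\cite{Bru} there is a bijection $\sigma:B_2\to B_1$, equal to the identity on $B_1\cap B_2$, such that $B_1-\sigma(e)+e$ is a basis for all $e\in B_2$. Let $\iota(e)$ be the slot of $\sigma(e)$. This proves (a).

For (b), write $\x$ as a convex combination of independent sets and average the assignments from (a), giving $\bot$ to unused slots. So a solution exists, and linear programming finds one.
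\end{proof}

\subsection{A general probing strategy}

Our offline strategy imitates a random process. In that process, to \emph{test} $e$ means to flip a fresh coin which succeeds with probability $p_e$. Only the elements currently marked \emph{free} may be tested.

\medskip\noindent
\textbf{$\Fill(j,w)$.} List the free elements $e$ which fit slot $j$ and have $w(e)>0$, in non-increasing order of $w$. Test them in turn, stopping at the first success. Set $a_j$ to the successful element, or to $\bot$ if there is none.

\medskip
The new occupant always satisfies $w(a_j)\ge0$. It also satisfies $w(a_j)\ge w(o)$ for every free $o$ which fits slot $j$ and whose coin would succeed.

\section{Offline SPP}\label{sec:offline}

Throughout this section $\tau=1/\sqrt3$. We assume that derivatives of $F$ are computed exactly, and remove this assumption in Section~\ref{sec:offline_guarantee}.

\subsection{Obtaining a policy}

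Give each slot an independent Poisson clock with rate $1/t$ on $(\tau,1]$. The expected total number of rings is $r\ln(1/\tau)$, and
\begin{equation}\label{eq:silent}
\Prob[\text{a given slot does not ring in }(t,1]]=t.
\end{equation}
Below, $S$ is the current set $S(\cf)$ and $S^{-j}=S-a_j$.

\medskip\noindent
\textbf{Greedy-and-Refill.} Initially all slots are empty and all elements are free.
\begin{enumerate}
\item \emph{Greedy phase.} For $j=1,\dots,r$, run $\Fill(j,w_j)$ with
\[w_j(e)=(1-\tau)\,\partial_eF(\tau\ind_S)-\pi_e.\]
Every tested element is \emph{retired}: it is never free again.
\item \emph{Refill phase.} Whenever a slot $j$ rings, say at time $t$, free the elements held by $j$ and run $\Fill(j,w_{j,t})$ with
\[w_{j,t}(e)=t\,\partial_eF(t\ind_{S^{-j}})-\pi_e.\]
The tested elements are now \emph{held} by $j$. They are not free until $j$ rings again.
\end{enumerate}

Let $S_t$ be the set at time $t$, and let $B=S_\tau$ be the result of the greedy phase.
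The process discards elements and may test an element several times, so it is not yet a strategy.

\begin{lemma}\label{lem:implement}
There is an offline strategy whose solution is distributed as $S_1$.
\end{lemma}
\begin{proof}
Sample all the clocks first, and call a fill \emph{final} if it is the last fill of its slot.
Run the process, answering the tests of final fills by real probes and all other tests by private coins.

An element tested in a final fill is never free again. So no element is probed twice, every answer is an independent coin with the right bias, and the process has the right law.
The successful probes are exactly the elements placed by final fills, and these never leave their slots.
During the final fill of slot $j$, the real solution is therefore a subset of $S^{-j}$. Each tested element fits slot $j$, so probing it is allowed.
At the end the real solution is $S_1$.
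\end{proof}

\subsection{Analysis}

We analyze the process. Its \emph{history} at time $t$ consists of the rings, tests and outcomes up to that time, and is independent of the later rings.
Let $K_t$ consist of the elements of $S_t$ whose slots do not ring in $(t,1]$. These are the elements that will be kept.
By~\eqref{eq:silent}, $K_t\sim t\ind_{S_t}$ given the history at time $t$.
The sets $K_t$ increase with $t$, and $K_1=S_1$. A retired element cannot return to a slot, so
\begin{equation}\label{eq:kept}
K_t\cap B=K_\tau.
\end{equation}

To compare with a benchmark, we need a copy of $\act$ which agrees with the tests. We use a separate coupling for each time.

\begin{lemma}\label{lem:coupling}
For each $t\in[\tau,1]$ the process can be coupled with $\act\sim\p$ so that:
\begin{enumerate}
\item[(a)] $\act$ is independent of the clocks, and the greedy phase reads all its coins from $\act$;
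\item[(b)] given the history at time $t$, the elements that are free at time $t$ lie in $\act$ independently with probabilities $p_e$;
\item[(c)] every element of $\act\setminus(B\cup S_t)$ is free at time $t$;
\item[(d)] the rings after $t$ are independent of the pair formed by $\act$ and the history at time $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\act$ and the clocks independently. Read from $\act$ the coins of the greedy phase, and the coins of the last ring of each slot in $(\tau,t]$. Use fresh coins for all other tests.

An element read from $\act$ is retired or remains held through time $t$. So no coordinate is read twice, and the process has the right law.
The coordinates which have been read are exactly those that are not free at time $t$, which gives (b).
An element that was read and found active lies in $B$ or still occupies its slot, which gives (c).
Properties (a) and (d) hold by construction.
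\end{proof}

Fix a benchmark $O$ and apply it to this copy of $\act$. Put $U=O\setminus B$, and define
\[V=\E[f(K_\tau)],\qquad Z=\E[f(K_\tau\cup U)-f(K_\tau)],\qquad X=\E\Big[\sum_{o\in O\cap B}\partial_oF(\tau\ind_B)\Big].\]
By (a), the joint law of $(B,O,K_\tau)$ is the same in all the couplings, and $K_\tau\sim\tau\ind_B$ given $(B,O)$.
In particular $V$, $Z$ and $X$ do not depend on $t$. This is the reason for retiring the elements tested in the greedy phase.

By monotonicity and submodularity, $f(O)\le f(K_\tau\cup U)+\sum_{o\in O\cap B}f_{K_\tau}(o)$. With~\eqref{eq:marginal} this gives
\begin{equation}\label{eq:opt}
\E[f(O)]\le V+Z+(1-\tau)X.
\end{equation}

The first of our two estimates concerns the greedy phase. It gives the overlap $X$ the same weight as $Z$, whereas~\eqref{eq:opt} discounts it.

\begin{lemma}\label{lem:greedy}
$(1-\tau)V-\E[c(K_\tau)]\ge\tau(1-\tau)(Z+X)-\tau\E[c(O)]$.
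\end{lemma}
\begin{proof}
Let $\cf$ be the configuration after the greedy phase, and apply Lemma~\ref{lem:exchange}(a) to $O$.
Let $o\in O$ and $j=\iota(o)$.
If $o\in B$, then $a_j=o$.
Otherwise $o$ is active and not in $B$, so it was never tested. It was then free during the fill of slot $j$. It also fit that slot, since the set at that moment was contained in $B-a_j$.
In both cases
\[w_j(a_j)\ge w_j(o)\ge(1-\tau)\,\partial_oF(\tau\ind_B)-\pi_o.\]
The remaining slots have $w_j(a_j)\ge0$.
By multilinearity, $\tau\sum_jw_j(a_j)$ telescopes to $(1-\tau)F(\tau\ind_B)-\tau c(B)$. Therefore
\[(1-\tau)F(\tau\ind_B)-\tau c(B)\ge\tau(1-\tau)\sum_{o\in O}\partial_oF(\tau\ind_B)-\tau c(O).\]
Take expectations. The terms with $o\in O\cap B$ contribute $X$ to the sum. Those with $o\in U$ contribute at least $Z$, by~\eqref{eq:marginal} and submodularity.
\end{proof}

For the refill phase, let
\[\phi(t)=\E[f(K_t)-f(K_\tau)],\qquad\psi(t)=\E[c(K_t)-c(K_\tau)]\]
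be the utility gained and the cost incurred since time $\tau$.
We first show that the free part of the benchmark remains valuable.

\begin{lemma}\label{lem:available}
In the coupling for time $t$,
\[\E\Big[\sum_{o\in U\setminus S_t}\partial_oF(t\ind_{S_t})\Big]\ge Z-\frac{\phi(t)}t.\]
\end{lemma}
\begin{proof}
Write $D(Y)=\E[\sum_{o\in Y}\partial_oF(t\ind_{S_t})]$.
By Lemma~\ref{lem:coupling}(d), $K_t\sim t\ind_{S_t}$ even given $O$ and the history. Since $K_\tau\subset K_t$, equation~\eqref{eq:marginal} yields
\[Z-\phi(t)\le\E[f(K_t\cup U)-f(K_t)]\le D(U\setminus S_t)+(1-t)D(U\cap S_t).\]
Next, $U\cap S_t\subset S_t\setminus B$ and all derivatives of $F$ are non-negative. Hence
\[tD(U\cap S_t)\le tD(S_t\setminus B)=\E\Big[\sum_{a\in K_t\setminus B}f_{K_t-a}(a)\Big]\le\E[f(K_t)-f(K_t\cap B)]=\phi(t),\]
by submodularity and~\eqref{eq:kept}.
Together these give $D(U\setminus S_t)\ge Z-\phi(t)-\frac{1-t}t\phi(t)$, as claimed.
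\end{proof}

\begin{lemma}\label{lem:refill}
$\phi(1)-\psi(1)\ge\frac{1-\tau^2}2Z-(1-\tau)\E[c(O)]$.
\end{lemma}
\begin{proof}
Let $e_{j,t}$ be the occupant that slot $j$ would receive if it rang at time $t$.
The kept set changes only at the last ring of a slot, when it gains the new occupant.
Condition on a ring of slot $j$ at time $t$ and on the history through that ring. It is the last ring of $j$ with probability $t$. Independently, the kept set just before it is distributed as $R(t\ind_{S_t^{-j}})$.
So the expected increases in $f$ and $c$ are $t\,\partial_{e_{j,t}}F(t\ind_{S_t^{-j}})$ and $t\,\pi_{e_{j,t}}$.
Each slot rings at rate $1/t$, independently of the past. Hence
\[\phi(t)=\int_\tau^t\sum_j\E\big[\partial_{e_{j,u}}F(u\ind_{S_u^{-j}})\big]\,du,\qquad\psi(t)=\int_\tau^t\sum_j\E[\pi_{e_{j,u}}]\,du.\]
Both functions are Lipschitz, and for almost every $t$,
\begin{equation}\label{eq:growth}
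t\phi'(t)-\psi'(t)=\sum_j\E[w_{j,t}(e_{j,t})].
\end{equation}

We bound the right side using the coupling for time $t$.
In the hypothetical fill of slot $j$, read from $\act$ the coins of the elements which are free at time $t$, and use fresh coins for the elements released by $j$.
By Lemma~\ref{lem:coupling}(b), this leaves each term of~\eqref{eq:growth} unchanged.
By (c), the elements of $U\setminus S_t$ are free, and their coins succeed.
Apply Lemma~\ref{lem:exchange}(a) to $U\setminus S_t$. If $j=\iota(o)$, then
\[w_{j,t}(e_{j,t})\ge w_{j,t}(o)\ge t\,\partial_oF(t\ind_{S_t})-\pi_o,\]
and the other slots contribute at least zero.
Summing over slots and using Lemma~\ref{lem:available},
\[t\phi'(t)-\psi'(t)\ge tZ-\phi(t)-\E[c(O)].\]
In other words $(t\phi-\psi)'\ge tZ-\E[c(O)]$. Integrate from $\tau$ to $1$, noting that $\phi(\tau)=\psi(\tau)=0$.
\end{proof}

\subsection{Approximation Guarantees}\label{sec:offline_guarantee}

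\subsubsection{Proof of Theorem~\ref{thm:offline}}

\begin{proof}
By Lemma~\ref{lem:implement} and~\eqref{eq:cost}, the profit is $\E[f(K_1)-c(K_1)]$. Our choice of $\tau$ satisfies $\frac{1-\tau^2}2=\tau^2$. Lemmas~\ref{lem:greedy} and~\ref{lem:refill}, followed by~\eqref{eq:opt}, give
\begin{align*}
\E[\alg]&=\tau V+\big((1-\tau)V-\E[c(K_\tau)]\big)+\big(\phi(1)-\psi(1)\big)\\
&\ge\tau V+\tau(1-\tau)(Z+X)+\tau^2Z-\E[c(O)]\\
&=\tau\big(V+Z+(1-\tau)X\big)-\E[c(O)]\\
&\ge\tau\E[f(O)]-\E[c(O)].
\end{align*}

It remains to account for sampling. In each fill, estimate every derivative from $m$ new samples, and regard these samples as part of the history.
The analysis used exact weights only in comparisons $w(a)\ge w(o)$, where $a$ is the new occupant and $o$ is $\bot$ or a competing element.
Each of $a$ and $o$ is either $\bot$ or an element which is free when the fill starts and whose coin succeeds.
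Those coins are independent of the estimates. So the expected amount by which such a comparison fails is at most
\[2\sum_ep_e\frac{f(e)}{\sqrt m}=\frac{2\Theta}{\sqrt m}.\]
Lemma~\ref{lem:greedy} uses $r$ comparisons, each multiplied by $\tau$. Lemma~\ref{lem:refill} uses $r$ comparisons, integrated over an interval of length $1-\tau$.
The total loss is at most $2r\Theta/\sqrt m$, and Lemma~\ref{lem:additive} completes the proof.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:poi}}

\begin{proof}
We start with the amortization of~\cite{KWW,Sin}.
Choose $\sigma_e\in[0,\max v_e]$ with $\E[(v_e-\sigma_e)^+]=\price_e$, and let $\kappa_e=\min\{v_e,\sigma_e\}$.
The decision to open a box is independent of its value. So a strategy which opens $P$ and selects $I$ has profit
\[\E\Big[h(I)+\sum_{e\in I}v_e-\sum_{e\in P}(v_e-\sigma_e)^+\Big]\le\E\Big[h(I)+\sum_{e\in I}\kappa_e\Big].\]
Equality holds if it selects every opened box with $v_e\ge\sigma_e$.

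Build an SPP instance with zero prices. Replace box $e$ by parallel copies $(e,k)$, one for each \emph{label} $k$ in the support of $\kappa_e$, with activation probabilities $\Prob[\kappa_e=k\mid\kappa_e\le k]$.
The value of a set of copies is $h$ of the boxes it meets, plus the largest label it contains from each of these boxes. This function is monotone and submodular.
The largest active label of box $e$ is distributed as $\kappa_e$. So the best benchmark has value $\E[\max_{I\in\I}(h(I)+\sum_{e\in I}\kappa_e)]$, which is at least the optimal PoI profit.
It now suffices to imitate the strategy of Theorem~\ref{thm:offline} with real boxes, at no loss.

Let $q_e$ be the non-increasing quantile function of $\kappa_e$, and let $\theta_e=\Prob[v_e\ge\sigma_e]$.
Draw $\xi_e$ uniformly from $[0,\theta_e]$, independently of $v_e$.
If $v_e\ge\sigma_e$, let $Y_e=\xi_e$. Otherwise let $Y_e$ be uniform on $q_e^{-1}(\kappa_e)$.
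Then $Y_e$ is uniform on $[0,1]$, $\kappa_e=q_e(Y_e)$, and $\xi_e\le Y_e$.

When the SPP strategy probes a copy of $e$, let $u$ be the prior probability that at least one of the copies of $e$ probed so far, including this one, is active.
Open the box if $\xi_e\le u$ and it is still closed.
Report success, and select the box, exactly when $Y_e\le u$. This can be decided, because a box that is still closed has $Y_e>u$.
The reports have the right law, and an opened box with $v_e\ge\sigma_e$ is selected at once. So the profit is $\E[h(I)+\sum_{e\in I}\kappa_e]$.

Finally, fix $e$, the seed of the SPP strategy, and all $Y_{e'}$ with $e'\ne e$.
This fixes the sequence of copies of $e$ which are probed as long as they fail. Let $u$ be the probability that some copy in this sequence succeeds.
The expected contribution of $e$ to $\sum_{e\in I}\kappa_e$ is $\int_0^uq_e$.
In the SPP instance, a label of $e$ is collected on an event of probability $u$. That label is at most the largest active label, which is distributed as $\kappa_e$. So its expected contribution is at most $\int_0^uq_e$.
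\end{proof}

\section{Random-Order SPP}\label{sec:random}

We prove Theorem~\ref{thm:random} in a more general model, which we call \emph{submodular PoI}.
Each $e\in\N$ is a box with a finite set $\EE_e$ of possible items, and $\EE$ is the disjoint union of these sets.
A box holds at most one item. It holds $i\in\EE_e$ with probability $p_i>0$, independently of the other boxes.
The utility $f$ is now a monotone submodular function on $\EE$ with $f(\emptyset)=0$, and $\Theta=\sum_ip_if(i)$.
A strategy pays $\price_e$ to open $e$, and at the end takes the items from an independent set of opened boxes. Define
\[\Q=\Big\{\x\in\R^\EE:0\le\x\le\p,\ \Big(\sum_{i\in\EE_e}x_i\Big)_{e\in\N}\in\P(\I)\Big\},\qquad C(\x)=\sum_{e\in\N}\price_e\max_{i\in\EE_e}\frac{x_i}{p_i}.\]
Suppose that a strategy takes item $i\in\EE_e$ with probability $x_i^*$. Then $x_i^*\le p_i\Prob[e\text{ is opened}]$. Hence $\x^*\in\Q$, and $C(\x^*)$ is at most the expected cost of the strategy.
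The following guarantee therefore holds against every strategy, including those which postpone their selection.

\begin{theorem}\label{thm:boxes}
Fix $0<b<1-1/e$. For every $\eta>0$ there is a random-order strategy for submodular PoI, with running time polynomial in the input and $1/\eta$, whose profit is at least
\[(1-e^{-b})\E[f(O)]-b\,C(\x^*)-\eta\Theta\]
for every random set $O\subset\EE$ with marginals $\x^*\in\Q$. It takes or rejects each item as soon as it sees it.
\end{theorem}

\subsection{Obtaining a fractional solution}

The fractional step is the distorted continuous greedy algorithm of Feldman~\cite{Fel}. Our cost $C$ is convex and need not be linear, so we include a proof in the Appendix.

\begin{lemma}\label{lem:fractional}
For $b\in(0,1]$ and $\eta>0$ one can compute, in time polynomial in the input and $1/\eta$, a random $\x\in\Q$ such that
\[\E[F(b\x)-b\,C(\x)]\ge(1-e^{-b})\E[f(O)]-b\,C(\x^*)-\eta\Theta\]
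for every random set $O\subset\EE$ with marginals $\x^*\in\Q$.
\end{lemma}

\subsection{Obtaining a policy}

In this subsection we return to active and inactive elements and prove Theorem~\ref{thm:crs}.
Let $\x\in\P(\I)$ with $\x\le\p$. Put $s=1-b/(1-1/e)$ and $T=s+b$. Then $0<s<T<1$ and $1-T=(1-s)/e$, so
\begin{equation}\label{eq:budget}
\int_s^T\frac{dt}{1-t}=1.
\end{equation}
For each configuration, fix the numbers $x_{je}(\cf)$ of Lemma~\ref{lem:exchange}(b).

\medskip\noindent
\textbf{Swap-and-Freeze.} This is a Markov process on the time interval $[s,T]$. Its state is a configuration $\cf$ together with a set $J$ of \emph{frozen} slots.
At time $s$ all slots are empty, and each is frozen independently with probability $s$.
At time $t$, for each $j\notin J$ and each $e\in\N\cup\{\bot\}$:
\begin{enumerate}
\item at rate $x_{je}(\cf)/t$, set $a_j\gets e$;
\item at rate $x_{je}(\cf)/(1-t)$, set $a_j\gets e$ and freeze $j$.
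\end{enumerate}
The output is the set of elements in frozen slots at time $T$.

\medskip
The two rates are chosen so that the configuration reveals nothing about which slots are frozen.
Consider the simpler chain on configurations which starts empty and, for every slot $j$, sets $a_j\gets e$ at rate $x_{je}(\cf)/t$. Let $\mu_t$ be its law.

\begin{lemma}\label{lem:product}
At time $t$, Swap-and-Freeze is in state $(\cf,J)$ with probability $\mu_t(\cf)\nu_t(J)$, where $\nu_t(J)=t^{|J|}(1-t)^{r-|J|}$.
\end{lemma}
\begin{proof}
This holds at $t=s$, so it suffices to check the forward equation. We count a transition that changes nothing as both inflow and outflow.
Fix $(\cf,J)$, and abbreviate $\mu=\mu_t(\cf)$ and $\nu=\nu_t(J)$.
Let $I_j=\sum_{\cf'}\mu_t(\cf')x_{j,a_j}(\cf')$, summed over the configurations $\cf'$ that agree with $\cf$ outside slot $j$.
Then $\mu'=(\sum_jI_j-r\mu)/t$, and so
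\[(\mu\nu)'=\frac\nu t\sum_jI_j-\frac rt\mu\nu+\Big(\frac{|J|}t-\frac{r-|J|}{1-t}\Big)\mu\nu=\frac\nu t\sum_jI_j-(r-|J|)\Big(\frac1t+\frac1{1-t}\Big)\mu\nu.\]
Under the claimed law, the inflow to $(\cf,J)$ through a slot $j\notin J$ is $I_j\nu/t$. Through a slot $j\in J$ it is $I_j\nu_t(J-j)/(1-t)$, which also equals $I_j\nu/t$.
Each unfrozen slot causes outflow at rate $\frac1t+\frac1{1-t}$. This matches the displayed derivative.
\end{proof}

\begin{lemma}\label{lem:dominance}
The output $S$ satisfies $\E[g(S)]\ge G(b\x)$ for every submodular $g$.
\end{lemma}
\begin{proof}
Let $\z=t\ind_{S(\cf)}+(T-t)\x\in[0,1]^\N$, and let $\Phi(t)=\E_{\cf\sim\mu_t}[G(\z)]$.
Then $\Phi(s)=G(b\x)$, and $\Phi(T)=\E[g(S)]$ by Lemma~\ref{lem:product}. Moreover
\[\Phi'(t)=\E\Big[(\ind_{S(\cf)}-\x)\cdot\nabla G(\z)+\frac1t\sum_{j,e}x_{je}(\cf)\big(G(\z-t\ind_{a_j}+t\ind_e)-G(\z)\big)\Big].\]
For $a,e\in\N\cup\{\bot\}$, multilinearity and submodularity give
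\[G(\z-t\ind_a+t\ind_e)-G(\z)=t\,\partial_eG(\z)-t\,\partial_aG(\z)-t^2\partial_a\partial_eG(\z)\ge t\,\partial_eG(\z)-t\,\partial_aG(\z).\]
By the two identities of Lemma~\ref{lem:exchange}(b), the second term in $\Phi'(t)$ is thus at least $(\x-\ind_{S(\cf)})\cdot\nabla G(\z)$. Hence $\Phi'\ge0$.
\end{proof}

It remains to realize the process with one probe per element.

\begin{lemma}\label{lem:hazard}
There is a random-order strategy whose solution is distributed as the output of Swap-and-Freeze.
\end{lemma}
\begin{proof}
Say that a transition \emph{accepts} $e\in\N$ if it places $e$ in a slot and freezes that slot.
Along a trajectory, the rate of accepting $e$ is
\[\lambda_e(t)=\frac1{1-t}\sum_{j\notin J}x_{je}(\cf)\le\frac{p_e}{1-t}.\]
Let $\Lambda_e(t)=\int_s^t\lambda_e$. Once $e$ is accepted it fits only its own frozen slot, so $\lambda_e$ is zero from then on.

By~\eqref{eq:budget}, $1/(1-t)$ is a probability density on $[s,T]$. The strategy draws $n$ independent times from it and assigns them to the arrivals in increasing order. Since the order is uniformly random, the elements receive independent times with this density.
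The strategy simulates all non-accepting transitions privately, at their prescribed rates.
When $e$ arrives, at time $t$, it probes $e$ with probability
\[\frac{(1-t)\lambda_e(t)}{p_e}\exp(-\Lambda_e(t))\le1.\]
If $e$ is active, the strategy accepts it into a slot $j\notin J$ chosen with probability proportional to $x_{je}(\cf)$.
A failed or skipped probe leaves $(\cf,J)$ unchanged.
The real solution is the set of elements in frozen slots. A probed element fits an unfrozen slot, so every probe is allowed.

Fix a trajectory, that is, an initial state and a finite list of transitions with their times. It determines every $\lambda_e$.
Given the initial state, its density under the Markov process is the product of the rates of its transitions, times $\exp(-\int\text{total rate})$.
This splits into one factor for the non-accepting transitions and one factor for each $e$. The factor for $e$ is
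\[\frac{x_{je}(\cf)}{1-t}\exp(-\Lambda_e(t))\]
if $e$ is accepted into slot $j$ at time $t$ from configuration $\cf$, and is $\exp(-\Lambda_e(T))$ if $e$ is never accepted.

The strategy produces this trajectory exactly when the private simulation and each element, responding to the initial segments of the trajectory, act as it prescribes. These sources of randomness are independent, and the private simulation contributes the same factor as before.
Element $e$ is accepted into slot $j$ at time $t$ with density
\[\frac1{1-t}\cdot\frac{(1-t)\lambda_e(t)}{p_e}\exp(-\Lambda_e(t))\cdot p_e\cdot\frac{x_{je}(\cf)}{(1-t)\lambda_e(t)}=\frac{x_{je}(\cf)}{1-t}\exp(-\Lambda_e(t)).\]
It is never accepted with probability $1-\int_s^T\lambda_e\exp(-\Lambda_e)=\exp(-\Lambda_e(T))$. So the two laws agree.
\end{proof}

\subsection{Approximation Guarantees}

\subsubsection{Proof of Theorem~\ref{thm:crs}}
\begin{proof}
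Combine Lemmas~\ref{lem:dominance} and~\ref{lem:hazard}. Applying the inequality to $g(S)=\pm|S\cap\{e\}|$ gives the marginals.
The expected number of transitions is at most $r(1+\ln(1/s))$, and each requires one linear program.
\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:boxes} and~\ref{thm:random}}
\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Take $\x$ from Lemma~\ref{lem:fractional}. Put $\bar x_e=\sum_{i\in\EE_e}x_i$ and $z_e=\max_{i\in\EE_e}x_i/p_i\le1$, and ignore boxes with $z_e=0$.
To probe box $e$, open it. If it holds item $i$, declare it active and take $i$ with probability $x_i/(z_ep_i)$.
The box is then active with probability $\bar p_e=\bar x_e/z_e\ge\bar x_e$. Given that it is active, its item is $i$ with probability $x_i/\bar x_e$.

Run the strategy of Theorem~\ref{thm:crs} with $\bar\x$ and $\bar\p$, and let $S$ be the set of accepted boxes.
Box $e$ is opened with probability $b\bar x_e/\bar p_e=bz_e$, so the expected cost is $b\,C(\x)$.

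Let $\bar f(S)$ be the expected value of $f$ when each $e\in S$ independently supplies item $i$ with probability $x_i/\bar x_e$. This function is submodular.
The rounding sees only which boxes are active, so the expected utility is $\E[\bar f(S)]\ge\E[\bar f(R(b\bar\x))]$.
The last quantity is the expected value of $f$ when each box independently supplies at most one item, namely $i$ with probability $bx_i$.

Now replace this draw, one box at a time, by independent inclusion of that box's items with the same probabilities.
For any set $Y$ of items from the other boxes, the expected value before the replacement is $f(Y)+\sum_{i\in\EE_e}bx_if_Y(i)$. By submodularity it is at most this afterwards.
So the expected utility is at least $F(b\x)$, and Lemma~\ref{lem:fractional} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
View each element as a box with a single possible item. Then $x_i/(z_ep_i)=1$, so the strategy above takes every active element that it probes. It is therefore an SPP strategy.
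The marginals $\x^*$ of any benchmark $O$ lie in $\Q$, and $C(\x^*)=\E[c(O)]$.
For $b<1-1/e$, apply Theorem~\ref{thm:boxes} and Lemma~\ref{lem:additive}.
For $b=1-1/e$, use the result for $b-\eps/2$ with error $\eps/2$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:fractional}}

\textbf{Distorted Continuous Greedy.}
Choose an integer $L\ge2$, and put $\delta=b/L$ and $\gamma_k=(1-\delta)^{L-k}$.
Start from $\y^0=0$. For $k=0,\dots,L-1$, let $\dd^k\in\Q$ maximize
\[\gamma_{k+1}\,\dd\cdot\nabla F(\y^k)-C(\dd),\]
and set $\y^{k+1}=\y^k+\delta\dd^k$. Return $\x=\frac1L\sum_k\dd^k$.
With one extra variable per box, each step is a linear program with a polynomial-time separation oracle.

\medskip\noindent
\textbf{Analysis.}
We have $\x\in\Q$ and $b\x=\y^L$. By convexity, $b\,C(\x)\le\delta\sum_kC(\dd^k)$.
Since $|\partial_i\partial_{i'}F|\le f(i)$ and $0\le d_i^k\le p_i\le1$, Taylor's theorem gives
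\[F(\y^{k+1})\ge F(\y^k)+\delta\,\dd^k\cdot\nabla F(\y^k)-\delta^2|\EE|\Theta.\]
With $R(\y)$ independent of $O$, monotonicity and submodularity give
\[\x^*\cdot\nabla F(\y)\ge\E[f(O\cup R(\y))]-F(\y)\ge\E[f(O)]-F(\y).\]
Comparing $\dd^k$ with $\x^*$, and using $\gamma_k=(1-\delta)\gamma_{k+1}$, we obtain
\[\gamma_{k+1}F(\y^{k+1})-\gamma_kF(\y^k)-\delta C(\dd^k)\ge\delta\gamma_{k+1}\E[f(O)]-\delta C(\x^*)-\delta^2|\EE|\Theta.\]
Now sum over $k$. Since $\sum_k\delta\gamma_{k+1}=1-(1-\delta)^L\ge1-e^{-b}$,
\[F(b\x)-b\,C(\x)\ge(1-e^{-b})\E[f(O)]-b\,C(\x^*)-|\EE|\Theta/L.\]

Suppose finally that each gradient is estimated from $m$ samples. Every point of $\Q$ is at most $\p$, so $\dd^k$ falls short of the true maximum by at most $2\Theta/\sqrt m$ in expectation. This costs at most $2b\Theta/\sqrt m$ in total.
Taking $L\ge2|\EE|/\eta$ and $m\ge16/\eta^2$ proves the lemma. \qed

\end{document}
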